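# An Order-Sharp Convergence Threshold for the Projection-based Prediction-Correction Method on Vertex-Transitive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus methods in which every agent runs its own line search are attractive because they appear to need no tuning. Long's projection-based prediction-correction method (PPCM) is such a method, and it was claimed to converge on convex problems with private constraint sets. We show that this claim is false and determine how much of it can be kept. Let the local objectives be $m$-strongly convex with $M$-Lipschitz gradients, let $\kappa=M/m$, and let $\omega$ be the largest Laplacian eigenvalue. Assume that a saddle point exists and that the step parameters start in $[m,3M]$. PPCM converges on every connected network if $\omega\kappa\le1/6$. On every vertex-transitive network it fails on some instance once $\omega\kappa$ exceeds an absolute constant. On sufficiently long rings with equal weights, the best choice of weight gives the worst-case convergence factor $1-\Theta(\kappa^{-3}N^{-4})$ for unconstrained problems with $N$ agents. With the same line search, the best constant dual step improves $\kappa^{-3}$ only to $\kappa^{-2}$.

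## I. Introduction

Estimation, control and learning over networks often lead to the problem

$$\min_x\ \sum_{i=1}^N f_i(x)\quad\text{s.t.}\quad x\in\bigcap_{i=1}^N\mathcal X_i, \tag{1.1}$$

where only agent $i$ knows $f_i$ and $\mathcal X_i$. Global smoothness constants are rarely available, so each agent would like to find its own step size.

Long [1] proposed PPCM for this purpose, building on the extragradient method [2] and its self-adaptive variants [3]. Each agent shortens its step when a local test fails and lengthens it when the test passes easily. Step sizes are never exchanged. The analysis in [1] shows that each iteration moves closer to the solution set, but in a norm that changes with the iteration.

Other adaptive primal-dual methods guard against such changes. Variable-step analyses commonly require them to be summable [4], [5]. Malitsky and Pock [6] use one centralized line search with a fixed ratio of primal to dual steps. Kuruzov, Scutari and Gasnikov [7] combine local backtracking with min-consensus on the steps. Later methods in that line use nonincreasing steps [8], a summable budget for increases [9], or shared curvature estimates [10]. Backtracking for constrained problems is studied in [11], and per-agent steps for unconstrained gradient tracking in [12]. These works give sufficient conditions for their own methods. We know of no earlier matching bounds for a decentralized primal-dual method whose local line searches may raise and lower the steps indefinitely.

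This paper gives such bounds for smooth, strongly convex local objectives. We keep the line search of [1]. An agent with primal step $1/r$ uses the dual step $\theta r^q$, where $\theta>0$ and $0\le q\le1$. PPCM has $q=1$, and a constant dual step has $q=0$. Under the assumptions of Section III, the relevant quantity is

$$\Gamma=\frac{\theta\,\omega^2M^{1+q}}{m^2}. \tag{1.2}$$

- If $\Gamma\le1/42$, the primal iterates converge on every connected network, with private constraints. No coordination or summability of the step changes is needed.
- If $\Gamma$ exceeds an absolute constant, convergence fails for some instance on every vertex-transitive network. This covers rings and complete graphs, the two topologies tested in [1].
- On sufficiently long rings, the best $\theta$ gives the worst-case convergence factor $1-\Theta(\kappa^{-2-q}N^{-4})$ for unconstrained problems.

The lower bounds concern the steps that the published line search actually generates. The main idea is to control those steps through rejected trial points, which the iterates never visit.

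Several ingredients are borrowed. The convergence proof combines Korpelevich's estimate [2] with a tracking-error potential of the kind used in [13], [14]. The instability is classical parametric resonance [15]. Cycles of first-order methods were built by convex interpolation [16] in [17].

## II. Preliminaries

### A. Norms and projections

We write $\|\cdot\|$ for the Euclidean norm, and $\|x\|_K^2=x^TKx$ for $K\succeq0$. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. The projection $P_{\mathcal X}$ onto a nonempty closed convex set is nonexpansive and satisfies

$$(v-P_{\mathcal X}v)^T(u-P_{\mathcal X}v)\le0\qquad(u\in\mathcal X). \tag{2.1}$$

### B. Graphs

The network is a connected undirected graph with $N\ge2$ nodes and positive edge weights. Its Laplacian $L$ has smallest positive eigenvalue $\omega_2$ and largest eigenvalue $\omega$. Put $\chi=\omega/\omega_2$.

The network is *vertex-transitive* if its weight-preserving automorphisms act transitively on the nodes. Rings and complete graphs always carry equal weights here. A ring with weight $a$ has eigenvalues $4a\sin^2(\pi l/N)$. Hence $2a\le\omega\le4a$ and $\chi\le N^2/4$.

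**Lemma 2.1.** For each eigenvalue $\omega'$ of a vertex-transitive network, there are unit vectors $w_1,\dots,w_N\in\mathbb R^d$ with $\sum_lL_{il}w_l=\omega'w_i$. One may take $d=N$, and $d=2$ on rings and complete graphs.

*Proof.* The orthogonal projector onto the eigenspace commutes with the automorphisms, so its columns have equal length. Normalize them. On rings and complete graphs, use $w_i=(\cos(2\pi li/N),\sin(2\pi li/N))$ for a suitable $l$. ∎

### C. Smooth convex functions

Let $\mathcal F(m,M)$ be the class of $m$-strongly convex functions with $M$-Lipschitz gradient. We use the following interpolation theorem.

**Lemma 2.2 ([16]).** Let finitely many triples $(x_a,g_a,f_a)$ be given. There is a convex function with $\Lambda$-Lipschitz gradient that has value $f_a$ and gradient $g_a$ at each $x_a$ if and only if

$$f_a-f_b-g_b^T(x_a-x_b)\ge\frac{\|g_a-g_b\|^2}{2\Lambda}\qquad\text{for all }a,b.$$

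## III. The Model and the Method

An *instance* consists of functions $f_i\in\mathcal F(m,M)$, with $0<m\le M$, and closed convex sets $\mathcal X_i\subseteq\mathbb R^n$. Stack the local copies into $x=(x_1,\dots,x_N)$, and put $C=L\otimes I_n$ and $g_i=\nabla f_i$. As in [1], we assume that the Lagrangian $\sum_if_i(x_i)-\lambda^TCx$, with $x_i\in\mathcal X_i$, has a saddle point $(x^*,\lambda^*)$. The instance is *unconstrained* if every $\mathcal X_i$ equals $\mathbb R^n$.

With $y^k=C\lambda^k$, one iteration is

$$\begin{aligned}
\tilde x_i^k&=P_{\mathcal X_i}\big[x_i^k-(g_i(x_i^k)-y_i^k)/r_i^k\big],\\
\lambda_i^{k+1}&=\lambda_i^k-s_i^k\,(C\tilde x^k)_i,\\
x_i^{k+1}&=P_{\mathcal X_i}\big[x_i^k-(g_i(\tilde x_i^k)-y_i^{k+1})/r_i^k\big].
\end{aligned} \tag{3.1}$$

*Line search.* We use Algorithm 1 of [1] with its default constants. Put $\beta=\sqrt{2.5}$. For a trial value $r$, agent $i$ computes its predictor and the secant slope

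$$\ell=\frac{\|g_i(x_i^k)-g_i(\tilde x_i^k)\|}{\|x_i^k-\tilde x_i^k\|}.$$

1. If $\beta\ell>0.9r$, it replaces $r$ by $1.5\max\{r,\beta\ell\}$ and tries again.
2. Otherwise it accepts $r_i^k=r$. The next iteration starts from $\beta\ell/0.7$ if $\beta\ell\le0.5r$, and from $r$ otherwise.

If $\tilde x_i^k=x_i^k$, the value $r$ is accepted and kept. Initial trial values lie in $[m,3M]$, and the stopping test is omitted. We write $h=1/(1.5\beta)\approx0.4216$.

*Dual step.* Unless stated otherwise, $s_i^k=\theta(r_i^k)^q$. PPCM has $\theta=0.81$ and $q=1$, so that $\Gamma=0.81\,\omega^2\kappa^2$. Multiplying all edge weights by $c$ has the same effect on $(x^k,y^k)$ as multiplying $\theta$ by $c^2$.

**Lemma 3.1.** The line search terminates, and

$$m\le r_i^k\le3M,\qquad \|g_i(x_i^k)-g_i(\tilde x_i^k)\|^2\le\tfrac13(r_i^k)^2\|x_i^k-\tilde x_i^k\|^2. \tag{3.2}$$

*Proof.* Always $\ell\in[m,M]$. A rejection multiplies $r$ by at least $1.5$ and produces at most $1.5\beta M/0.9<3M$. The reset value $\beta\ell/0.7$ lies in $[m,3M]$. Finally, $(0.9/\beta)^2<1/3$. ∎

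*Remark 3.1.* The initialization $\lambda^0=0$ of [1] is no restriction. Replacing $f_i(x)$ by $f_i(x)-(C\lambda^0)_i^Tx$ and $\lambda^k$ by $\lambda^k-\lambda^0$ preserves both (1.1) and the primal iterates. When $q=1$, a common initial trial value can also be made equal to $1$ by scaling all objectives.

## IV. Convergence and Cycling

### A. Motivation

Where the curvature is $m$, a disagreement between agents behaves like an oscillator. If $r$ is of order $M$, its damping per iteration is of order $1/\kappa$, and its frequency is at most of order $\sqrt\Gamma/\kappa$. For small $\Gamma$, damping dominates. For large $\Gamma$, varying $r$ at twice the frequency can sustain the oscillation.

The difficulty is that the line search lowers $r$ to order $m$ wherever the curvature is $m$. We exploit the long trial step that follows this reset. It lands far from the orbit, where the gradient can be prescribed so that the rejection returns exactly the desired $r$.

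### B. Convergence under weak coupling

Define

$$\Phi(y)=\sum_i\max_{x_i\in\mathcal X_i}\{y_i^Tx_i-f_i(x_i)\},$$

and let $z(y)$ be the maximizer. By conjugate duality, $\Phi$ is convex and $\nabla\Phi=z$ is $1/m$-Lipschitz. For unconstrained instances, $\Phi$ is also $1/M$-strongly convex.

Put $y^*=C\lambda^*$. Then $z(y^*)=x^*$ and $Cx^*=0$. Lemma 2.2 therefore gives

$$\Phi(y)-\Phi(y^*)\ge\tfrac m2\|z(y)-x^*\|^2\qquad(y\in\operatorname{range}C). \tag{4.1}$$

In the next two lemmas we drop the index $k$, mark the next iterate by $+$, and write

$$z=z(y),\quad e=x-z,\quad \tilde e=\tilde x-z,\quad Q=\|x-\tilde x\|^2+\|\tilde e\|^2.$$

Note that $\|e\|^2\le2Q$.

**Lemma 4.1.** If (3.2) holds, then

$$\|e^+\|^2\le\|e\|^2-\frac{Q}{3\kappa}+\frac{28\kappa}{m^2}\|y^+-y\|^2.$$

*Proof.* First consider one agent and omit its index. Put $F=g-y$ and $\hat x=P_{\mathcal X}[x-F(\tilde x)/r]$. By (2.1),

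$$\begin{aligned}
\|\hat x-z\|^2&\le\|e\|^2-\|x-\hat x\|^2-\tfrac2rF(\tilde x)^T(\hat x-z)\\
&=\|e\|^2-\|x-\tilde x\|^2-\|\hat x-\tilde x\|^2-\tfrac2rF(\tilde x)^T\tilde e\\
&\quad+2\big(x-\tilde x-F(\tilde x)/r\big)^T(\hat x-\tilde x).
\end{aligned}$$

By (2.1) for the predictor and by (3.2), the last term is at most

$$\tfrac2r(F(x)-F(\tilde x))^T(\hat x-\tilde x)\le\tfrac13\|x-\tilde x\|^2+\|\hat x-\tilde x\|^2.$$

Strong convexity and the optimality of $z$ give $F(\tilde x)^T\tilde e\ge m\|\tilde e\|^2$. Summing over the agents and using $r\le3M$, we obtain

$$\|\hat x-z\|^2\le\|e\|^2-\frac{2Q}{3\kappa}.$$

Since $r\ge m$ and $z(\cdot)$ is $1/m$-Lipschitz, $\|e^+\|\le\|\hat x-z\|+2\|y^+-y\|/m$. Hence

$$\|e^+\|^2\le\Big(1+\frac1{6\kappa}\Big)\|\hat x-z\|^2+\frac{4(1+6\kappa)}{m^2}\|y^+-y\|^2.$$

The claim follows because $\|\hat x-z\|^2\le2Q$. ∎

Let $S=\operatorname{diag}(s_iI_n)$ and $K=CSC$, and define

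$$V=\Phi(y)-\Phi(y^*)+\tfrac{3m}{14}\|e\|^2.$$

This potential contains no step sizes. By (4.1), $\|x-x^*\|^2\le10V/m$.

**Lemma 4.2.** If (3.2) holds and $0<s_i\omega^2\le m^2/(14M)$ for all $i$, then

$$V^+\le V-\tfrac12\|z\|_K^2-\tfrac1{28}\|\tilde x\|_K^2-\frac{m}{56\kappa}\|e\|^2.$$

*Proof.* Put $\zeta=m/(14\kappa)$, so that $K\preceq\zeta I$. Since $y^+-y=-K\tilde x$, we have $\|y^+-y\|^2\le\zeta\|\tilde x\|_K^2$. Smoothness of $\Phi$ gives

$$\Phi(y^+)-\Phi(y)\le\tfrac12\big(\|\tilde e\|_K^2-\|z\|_K^2-\|\tilde x\|_K^2\big)+\frac{\|y^+-y\|^2}{2m}.$$

Add $3m/14$ times the inequality of Lemma 4.1. Because $\|\tilde e\|_K^2\le\zeta Q$, the terms in $\tilde e$ and $Q$ total at most $-\zeta Q/2\le-\zeta\|e\|^2/4$. The terms in $y^+-y$ total at most

$$\Big(\frac1{2m}+\frac{6\kappa}m\Big)\zeta\|\tilde x\|_K^2\le\frac{13}{28}\|\tilde x\|_K^2.\qquad∎$$

**Theorem 4.3.** Consider (3.1) on any instance and any connected network, with arbitrary parameters $r_i^k$ satisfying (3.2). Suppose that, for a constant $b$ and positive numbers $\sigma_k$ with $\sum_k\sigma_k=\infty$,

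$$\sigma_k\le s_i^k\le b\sigma_k,\qquad s_i^k\omega^2\le\frac{m^2}{14M}.$$

Then $x^k\to x^*$. If the instance is unconstrained, then

$$V_{k+1}\le(1-\sigma_k\omega_2^2/M)\,V_k. \tag{4.2}$$

*Proof.* By Lemma 4.2, $V_k$ is nonincreasing and $e^k\to0$. Moreover, $\sum_k\sigma_k\|Cz^k\|^2$ and $\sum_k\|\tilde x^k\|_{K_k}^2$ are finite.

Put $A_k=\sigma_0+\dots+\sigma_k$. We have $\|\lambda^{k+1}-\lambda^k\|\le\sqrt{b\sigma_k}\,\|\tilde x^k\|_{K_k}$. By Cauchy–Schwarz, $\|\lambda^k-\lambda^*\|/\sqrt{A_k}$ is bounded. The Abel–Dini theorem gives $\sum_k\sigma_k/A_k=\infty$, so $\liminf_kA_k\|Cz^k\|^2=0$. By convexity,

$$\Phi(y^k)-\Phi(y^*)\le(Cz^k)^T(\lambda^k-\lambda^*).$$

Thus $\liminf V_k=0$. It follows that $V_k\to0$ and $x^k\to x^*$.

In the unconstrained case, let $\Pi$ be the orthogonal projector onto $\operatorname{range}C$. Strong convexity of $\Phi$ gives

$$\Phi(y)-\Phi(y^*)\le\tfrac M2\|\Pi z\|^2\le\frac{M}{2\sigma_k\omega_2^2}\|z\|_K^2.$$

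Since $\sigma_k\omega_2^2/M\le1/(12\kappa)$, Lemma 4.2 implies (4.2). ∎

*Remark 4.1.* The choice $s_i^k=r_i^k/\log(k+2)$ meets these hypotheses from some iteration onward. It restores convergence on our instances without knowledge of $m$, $M$ or the spectrum. The resulting unconstrained bound has the form $e^{-ck/\log k}$, with $c$ depending on the instance and the network.

### C. Construction of a periodic orbit

For $\gamma_1,\gamma_2>0$, consider the following recursion in $\mathbb R^3$:

$$\begin{aligned}
\tilde x^k&=x^k-(\nabla f(x^k)-y^k)/r_k,\\
y^{k+1}&=y^k-\theta r_k^q\operatorname{diag}(\gamma_1,\gamma_2,0)\,\tilde x^k,\\
x^{k+1}&=x^k-(\nabla f(\tilde x^k)-y^{k+1})/r_k.
\end{aligned} \tag{4.3}$$

Section V embeds it in a network. Our orbit will have third coordinate zero, and we identify that plane with $\mathbb R^2$.

Let $\rho>0$, and let $\varepsilon>0$ be sufficiently small. Constants in $O(\cdot)$ do not depend on $\varepsilon$. Put

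$$\Omega_j=\sqrt{\theta\gamma_j\rho^{q-1}},\qquad \Omega=\tfrac12(\Omega_1+\Omega_2),$$

and assume

$$\Omega\le\varepsilon^2,\qquad 0.4\,\varepsilon\le\frac{\Omega_1-\Omega_2}{2\Omega}\le0.6\,\varepsilon. \tag{4.4}$$

Set $T=\lceil\pi/\Omega\rceil$, $\tau=\pi/T$ and $t_k=k\tau$. Then $\Omega/2\le\tau\le\varepsilon^2$ and $\Omega/\tau=1+O(\varepsilon^2)$. Hence $\Omega_j=\tau(1+\varepsilon\delta_j)$ with $\delta_1,-\delta_2\in[1/3,2/3]$. Define

$$\alpha_j=\tfrac12\arcsin\delta_j,\qquad c(t)=\frac{4\sin2t}{1+q},\qquad r_k=\rho\,e^{\varepsilon c(t_k)}. \tag{4.5}$$

We say that a sequence $a^k$ *tracks* a smooth curve $a(t)$ if

$$a^k=a(t_k)+O(\varepsilon),\qquad a^{k+1}-a^k=\tau a'(t_k)+O(\varepsilon\tau).$$

All curves below have uniformly bounded first and second derivatives. By Taylor's formula and $\tau\le\varepsilon$, tracking survives a shift of the index by one. It is also preserved by maps with bounded first and second derivatives near the curve.

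**Lemma 4.4.** Assume (4.4) and prescribe $r_k$ by (4.5). There is a matrix $D=\operatorname{diag}(d_1,d_2,1)$, with $d_j\in(1,2)$, such that (4.3) has a $2T$-periodic planar solution for $f_0(x)=\tfrac12\rho\tau\varepsilon\,x^TDx$. For $j=1,2$, the pair $\big(x_j^k,\ y_j^k/(\rho\Omega_j)\big)$ tracks $\big(\cos(t+\alpha_j),\,-\sin(t+\alpha_j)\big)$.

*Proof.* The coordinates decouple. Fix $j$, omit it from $\delta,\alpha,d$, and let $d\in[1,2]$. In the variables $x=x_j$ and $v=y_j/(\rho\Omega_j)$, with $R=r_k/\rho$, one step is

$$\tilde x=x+\frac{\Omega_jv-\tau\varepsilon dx}{R},\qquad v^+=v-\Omega_jR^q\tilde x,\qquad x^+=x+\frac{\Omega_jv^+-\tau\varepsilon d\tilde x}{R}.$$

Since $\tau\le\varepsilon^2$, its matrix is $G_k=I+\tau(J+\varepsilon B(t_k))+O(\tau\varepsilon^2)$, where

$$J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad B(t)=\begin{pmatrix}-d&\delta-c(t)\\-\delta-qc(t)&0\end{pmatrix}.$$

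Consequently,

$$e^{-t_{k+1}J}G_ke^{t_kJ}=I+\tau\varepsilon\,e^{-t_kJ}B(t_k)e^{t_kJ}+O(\tau\varepsilon^2). \tag{4.6}$$

Multiply these identities for $0\le k<T$ and use $e^{\pi J}=-I$. This gives

$$G:=G_{T-1}\cdots G_0=-\big(I+\pi\varepsilon\bar B+O(\varepsilon^2)\big),$$

where direct integration yields

$$\bar B=\frac1\pi\int_0^\pi e^{-tJ}B(t)e^{tJ}\,dt=\begin{pmatrix}1-d/2&\delta\\-\delta&-1-d/2\end{pmatrix}.$$

Therefore

$$\frac{\det(G+I)}{(\pi\varepsilon)^2}=\delta^2+\frac{d^2}4-1+O(\varepsilon).$$

The left side is continuous in $d$, negative at $d=1$ and positive at $d=2$. Choose $d$ where it vanishes. Then $d=2\cos2\alpha+O(\varepsilon)$.

At $d=2\cos2\alpha$, the matrix $\bar B$ has norm at least $1$ and kernel spanned by $(\cos\alpha,-\sin\alpha)$. Hence $G+I$ has a unit null vector within $O(\varepsilon)$ of this vector. Start there. The state changes sign after $T$ steps, and the matrices $G_k$ are $T$-periodic, so the solution is $2T$-periodic.

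Partial products of (4.6) over one period equal $I+O(\varepsilon)$, which gives the first tracking estimate. The second follows from $G_k=I+\tau J+O(\tau\varepsilon)$. ∎

We now modify $f_0$ so that the line search itself produces (4.5).

**Lemma 4.5.** There are absolute constants $\varepsilon\in(0,1)$ and $c_1\ge1$ with the following property. Put $\rho=M/c_1$, and assume (4.4) and

$$\Omega\ge\frac{2c_1}{\varepsilon\kappa}. \tag{4.7}$$

Then there are $f\in\mathcal F(m,M)$ on $\mathbb R^3$ with $\nabla f(0)=0$, and an initial trial value in $[m,3M]$, for which (4.3) with the line search of Section III generates the orbit of Lemma 4.4.

*Proof.* **Step 1: the trial points.** Extend the orbit periodically to $k\in\mathbb Z$. The scaled residual

$$u^k=\frac{y^k-\nabla f_0(x^k)}{\rho\tau}$$

tracks $E(t)=-(\sin(t+\alpha_1),\sin(t+\alpha_2))$. This curve is the image of the unit circle under a linear map of norm at most $\sqrt2$. The determinant of that map has absolute value $\sin(\alpha_1-\alpha_2)\ge1/3$. In particular, $\|E\|$ is bounded below.

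The secant slope of $\nabla f_0$ between $x^k$ and $\tilde x^k$ is

$$\ell_k=\rho\tau\varepsilon\,\|Du^k\|/\|u^k\|.$$

Put $c_0=0.7/\beta$. The intended first trial value in iteration $k$ is $\ell_{k-1}/c_0$. It gives the point

$$p^k=x^k+\frac{c_0}{\varepsilon}\,\frac{\|u^{k-1}\|}{\|Du^{k-1}\|}\,u^k.$$

Thus $(\varepsilon/c_0)p^k$ tracks $Z=E\,\|E\|/\|DE\|$.

The map $u\mapsto u\|u\|/\|Du\|$ has inverse $u\mapsto u\|Du\|/\|u\|$, and both are Lipschitz with absolute constants. Hence, for an absolute $c_2>0$, we have $\|Z(t)\|\ge c_2$ and $\|Z(t)-Z(t')\|\ge c_2|t-t'|$ whenever $|t-t'|\le\pi$. Summing the tracking estimates for the increments gives, for small $\varepsilon$,

$$\|p^k\|\ge\frac{c_0c_2}{2\varepsilon}\ge4,\qquad \|p^k-p^l\|\ge\frac{c_0c_2}{2\varepsilon}\,\tau|k-l|\quad(|k-l|\le T). \tag{4.8}$$

In contrast, all $x^k$ and $\tilde x^k$ have norm at most $2$.

**Step 2: the prescribed gradients.** Let $W(x)=\frac\rho8\max\{\|x\|-2,0\}^2$. This function is convex with $\rho/4$-Lipschitz gradient. Define

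$$\xi^k=\nabla f_0(p^k)-\nabla f_0(x^k)+\nabla W(p^k),\qquad \psi_k=\sqrt{h^2r_k^2\|p^k-x^k\|^2-\|\xi^k\|^2}.$$

The sequence $\varepsilon\xi^k/(c_0\rho)$ tracks $Z/4$, and $r_k/\rho$ tracks $1$. Since $h>1/4$, the radicand is positive for small $\varepsilon$, and $\varepsilon\psi_k/(c_0\rho)$ tracks $\sqrt{h^2-1/16}\,\|Z\|$. Hence

$$\psi_k=O(\rho/\varepsilon),\qquad \psi_{k+1}-\psi_k=O(\rho\tau/\varepsilon). \tag{4.9}$$

For $\|p\|\ge4$ we have $\nabla W(p)=\frac\rho4(p-2p/\|p\|)$, and $p\mapsto p/\|p\|$ is $1/4$-Lipschitz on that region. So for $\|p\|,\|p'\|\ge4$,

$$\|\nabla W(p)\|\ge\tfrac\rho8\|p\|,\qquad \|\nabla W(p)-\nabla W(p')\|\ge\tfrac\rho8\|p-p'\|. \tag{4.10}$$

Let $\mathcal A$ be the finite set consisting of $0$ and all $x^k,\tilde x^k,p^k$. Put $\psi(p^k)=\psi_k$, and put $\psi=0$ at the other points of $\mathcal A$. By periodicity and (4.8)–(4.10), there is an absolute $c_3$ with

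$$|\psi(a)-\psi(b)|\le c_3\|\nabla W(a)-\nabla W(b)\|\qquad(a,b\in\mathcal A).$$

At each $a\in\mathcal A$, prescribe the value $W(a)$ and the gradient $g_a=\nabla W(a)+(0,0,\psi(a))$. All points of $\mathcal A$ have third coordinate zero. Lemma 2.2 applied to $W$ therefore gives

$$W(a)-W(b)-g_b^T(a-b)\ge\frac2\rho\|\nabla W(a)-\nabla W(b)\|^2\ge\frac{2\|g_a-g_b\|^2}{\rho(1+c_3^2)}.$$

By Lemma 2.2 again, some convex $F$ with $\rho(1+c_3^2)/4$-Lipschitz gradient interpolates these data.

Put $f=f_0+F$ and $c_1=2+(1+c_3^2)/4$. Then $\nabla f$ is $M$-Lipschitz and $\nabla f(0)=0$. The strong convexity constant of $f$ is at least $\rho\tau\varepsilon$, which is at least $m$ by (4.7).

**Step 3: the line search.** Start from the trial value $\ell_{-1}/c_0\in[m,3M]$. Suppose iteration $k$ starts on the orbit with trial value $\ell_{k-1}/c_0$. Its first trial point is $p^k$, and

$$\|\nabla f(p^k)-\nabla f(x^k)\|^2=\|\xi^k\|^2+\psi_k^2=h^2r_k^2\|p^k-x^k\|^2.$$

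Thus $\beta\ell=2r_k/3$. This exceeds the trial value, which is $O(\rho\tau\varepsilon)$. The trial is rejected, and the new value is $1.5\beta\ell=r_k$.

The second trial point is $\tilde x^k$, with secant slope $\ell_k$. Since $\beta\ell_k\le r_k/2$, it is accepted, and the next iteration starts from $\ell_k/c_0$. Finally, $\nabla f=\nabla f_0$ at $x^k$ and $\tilde x^k$, so the next state is again on the orbit. Fixing a sufficiently small $\varepsilon$ completes the proof. ∎

## V. Limits of PPCM on Networks

### A. Quadratic instances

**Lemma 5.1.** Consider the unconstrained scalar instance $f_i(x)=\mu_ix^2/2$, with $\mu_i\in[m,M]$ and initial trial values $r_i=\mu_i/h$. These values never change. Let $\nu$ be a positive eigenvalue of $R^{-1}LSL$, where $R=\operatorname{diag}(r_i)$.

1. If $\nu\ge1.4$, some run has $\|x^k\|\to\infty$.
2. Some run has $\limsup_k\|x^k\|^{1/k}\ge1-5\nu$.

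*Proof.* Every nontrivial trial has $\beta\ell=2r/3$, so $r$ is accepted and kept.

Let $w$ be an eigenvector for $\nu$. Then $Rw\in\operatorname{range}L$, so we may start with $x$ and $R^{-1}y$ both multiples of $w$. Their coefficients evolve by

$$G=\begin{pmatrix}1-(h+\nu)(1-h)&1-h-\nu\\-\nu(1-h)&1-\nu\end{pmatrix}. \tag{5.1}$$

Here $\det(I-G)=\nu(1-h)$ and $\operatorname{tr}(I-G)=h(1-h)+\nu(2-h)$. Hence

$$\det(I+G)=4-2h(1-h)-\nu(3-h).$$

This is negative for $\nu\ge1.4$, so $G$ then has an eigenvalue below $-1$.

For the second claim we may assume $\nu<1/5$. By the trace formula, one eigenvalue of $I-G$ has modulus at least $h(1-h)/2$. The other then has modulus at most $2\nu/h<5\nu$.

In both cases $1-h-\nu\ne0$, so the eigenvectors of $G$ have nonzero primal component. ∎

### B. The convergence threshold

**Theorem 5.2.** There are absolute constants $\Gamma_*$ and $N_0\ge4$ such that the following holds for the method of Section III, for all $0<m\le M$, $\theta>0$ and $q\in[0,1]$.

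1. If $\Gamma\le1/42$, then $x^k\to x^*$ for every instance on every connected network.
2. If $\Gamma\ge\Gamma_*$ and the network is vertex-transitive, then $x^k$ fails to converge for some instance and initialization. If also $\Gamma\le4\kappa^2$, this run can be chosen periodic, with all agents computing identical step sizes.
3. On a ring with $N\ge N_0$, the instance in part 2 can be chosen unconstrained.

*Proof.* For part 1, apply Theorem 4.3 with $\sigma_k=\theta m^q$. Indeed,

$$s_i^k\omega^2\le3\theta M^q\omega^2=3\Gamma m^2/M\le m^2/(14M).$$

If $\Gamma>4\kappa^2$, take all $\mu_i=M$ in Lemma 5.1. The largest eigenvalue is $\nu=h^{1-q}\Gamma/\kappa^2>4h>1.4$, which proves parts 2 and 3 in this case. From now on assume $\Gamma_*\le\Gamma\le4\kappa^2$.

*Embedding.* For $j=1,2$, choose a positive Laplacian eigenvalue $\omega^{(j)}$, unit vectors $w_i^{(j)}\in\mathbb R^d$ from Lemma 2.1, and an angle $\phi_j\in[0,\pi/2)$. Define linear isometries $U_i:\mathbb R^3\to\mathbb R^{2d+3}$ by

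$$U_ix=\big(x_1\cos\phi_1\,w_i^{(1)},\ x_1\sin\phi_1,\ x_2\cos\phi_2\,w_i^{(2)},\ x_2\sin\phi_2,\ x_3\big).$$

Since $L$ annihilates constants,

$$U_i^T\sum_l(L^2)_{il}U_l=\operatorname{diag}(\gamma_1,\gamma_2,0),\qquad \gamma_j=(\omega^{(j)}\cos\phi_j)^2. \tag{5.2}$$

Suppose these $\gamma_j$ satisfy the hypotheses of Lemma 4.5. Denote its function by $f$ and its orbit by $(\bar x^k,\bar y^k)$. Set

$$\mathcal X_i=\operatorname{range}U_i,\qquad f_i(x)=f(U_i^Tx)+\tfrac m2\|x-U_iU_i^Tx\|^2.$$

Then $f_i\in\mathcal F(m,M)$, and $(0,0)$ is a saddle point.

Choose $a\in\mathbb R^3$ with $\operatorname{diag}(\gamma_1,\gamma_2,0)a=\bar y^0$. Start from $x_i^0=U_i\bar x^0$ and $\lambda_i^0=\sum_lL_{il}U_la$, with the trial value of Lemma 4.5. We have $P_{\mathcal X_i}=U_iU_i^T$ and $g_i(U_ix)=U_i\nabla f(x)$. By (5.2) and induction, every agent sees the secant slopes of (4.3), and

$$x_i^k=U_i\bar x^k,\qquad U_i^Ty_i^k=\bar y^k,\qquad r_i^k=r_k.$$

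This run is periodic and nonconstant. If $\phi_1=\phi_2=0$, then $y_i^k\in\mathcal X_i$ as well. The projections are then inactive, and the constraints can be removed.

*Choice of parameters.* It remains to arrange (4.4) and (4.7). With $\rho=M/c_1$, put

$$\Omega_{\max}=\omega\sqrt{\theta\rho^{q-1}}=c_1^{(1-q)/2}\,\frac{\sqrt\Gamma}\kappa\in\Big[\frac{\sqrt\Gamma}{\kappa},\,2\sqrt{c_1}\Big].$$

Then $\Omega_j=\Omega_{\max}(\omega^{(j)}/\omega)\cos\phi_j$.

For part 2, take $\omega^{(1)}=\omega^{(2)}=\omega$. Put $\Omega=2c_1/(\varepsilon\kappa)$ and $\Omega_{1,2}=\Omega(1\pm\varepsilon/2)$. Since $\kappa\ge\sqrt{\Gamma_*}/2$, a large $\Gamma_*$ ensures both $\Omega\le\varepsilon^2$ and $\Omega_1\le\Omega_{\max}$. Now set $\cos\phi_j=\Omega_j/\Omega_{\max}$.

For part 3, take $\phi_1=\phi_2=0$ and put $c_4=\varepsilon^2/(4\sqrt{c_1})$. The eigenvalues of a ring, divided by $\omega$, become dense in $[0,1]$ as $N\to\infty$. For $N\ge N_0$, choose two of these ratios close enough to $c_4(1\pm\varepsilon/2)$ that the second condition in (4.4) holds and their mean lies in $[c_4/2,2c_4]$. Then

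$$\frac{c_4\sqrt\Gamma}{2\kappa}\le\Omega\le\varepsilon^2.$$

Thus (4.7) holds when $\Gamma_*$ is large enough. ∎

*Remark 5.1.* For PPCM, part 1 applies whenever $\omega\kappa\le1/6$. The default weights of [1] give $0.3\le\omega\le0.6$ on regular graphs. With those weights, PPCM therefore cycles on some instance on every vertex-transitive graph once $\kappa$ exceeds an absolute constant. Dimension $n=7$ suffices on rings and complete graphs. Min-consensus on the steps would leave the cycle unchanged, because the steps already agree.

### C. The best achievable rate on rings

Fix a ring and the values $m,M,q$. Let $\varrho(\theta)$ be the supremum of $\limsup_k\|x^k-x^*\|^{1/k}$ over all unconstrained instances, in all dimensions, and all initializations allowed in Section III.

**Theorem 5.3.** There is an absolute constant $c_5$ such that, on every ring with $N\ge N_0$ and for every $q\in[0,1]$,

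$$1-\frac{c_5}{\kappa^{2+q}N^4}\ \le\ \inf_{\theta>0}\varrho(\theta)\ \le\ 1-\frac1{6\,\kappa^{2+q}N^4}.$$

*Proof.* Choose $\theta$ so that $\Gamma=1/42$. By (4.2) with $\sigma_k=\theta m^q$,

$$\varrho(\theta)^2\le1-\frac1{42\,\kappa^{2+q}\chi^2}.$$

Since $\chi\le N^2/4$, this proves the upper bound.

For the lower bound, Theorem 5.2 gives $\varrho(\theta)\ge1$ whenever $\Gamma\ge\Gamma_*$. So assume $\Gamma<\Gamma_*$. Number the agents $0,\dots,N-1$ around the ring, and let $a$ be the edge weight. In Lemma 5.1, take $\mu_i=m$ on $\mathcal I=\{0,\dots,\lfloor N/4\rfloor\}$ and $\mu_i=M$ elsewhere.

Fix a smooth $1$-periodic function $\varphi$ with $\varphi(t)=t$ on $[-1/4,1/2]$, and put $v_i=\varphi(i/N)$. Then $(Lv)_i=0$ on $\mathcal I$, and $(Lv)_i=O(a/N^2)$ everywhere. For every real $b$,

$$\sum_{i\in\mathcal I}(v_i+b)^2\ge\frac{|\mathcal I|^3-|\mathcal I|}{12N^2}\ge\frac N{1024}.$$

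The positive eigenvalues of $R^{-1}LSL$ are those of the symmetric matrix $S^{1/2}LR^{-1}LS^{1/2}$, whose kernel is one-dimensional. Apply the min-max principle to the plane $S^{-1/2}\operatorname{span}\{v,\mathbf 1\}$. The smallest positive eigenvalue satisfies

$$\nu\le\sup_b\frac{\sum_i(Lv)_i^2/r_i}{\sum_i(v_i+b)^2/s_i}=O\Big(\frac{\theta m^qa^2}{MN^4}\Big)=O\Big(\frac{\Gamma}{\kappa^{2+q}N^4}\Big).$$

Lemma 5.1 now gives $\varrho(\theta)\ge1-5\nu$, as required. ∎

Thus optimally weighted PPCM needs, asymptotically and in the worst case, $\Theta(\kappa^3N^4)$ iterations per digit of accuracy on long rings. Accelerated methods with known constants need $O(\sqrt\kappa\,N)$ communication rounds per digit [18].

*Remark 5.2.* The same iteration is much faster without the line search. On an unconstrained instance, fix $r=2M$ and $s=M/(2\omega^2)$. Put $u=(x,\lambda)$, $\tilde u=(\tilde x,\lambda^+)$, $H=\operatorname{diag}(rI,s^{-1}I)$ and $\Delta=(g(\tilde x)-g(x^*))^T(\tilde x-x^*)$. Expanding (3.1) gives

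$$\|u^+-u^*\|_H^2=\|u-u^*\|_H^2-\|u-\tilde u\|_H^2+\|u^+-\tilde u\|_H^2-2\Delta.$$

Here

$$\|u^+-\tilde u\|_H^2=\frac{\|g(x)-g(\tilde x)+C(\lambda^+-\lambda)\|^2}r\le\tfrac12\|u-\tilde u\|_H^2.$$

Choose $\lambda^*$ with $\lambda^0-\lambda^*\in\operatorname{range}C$. We have $m\|\tilde x-x^*\|^2\le\Delta$, and the prediction step gives $\|C(\lambda-\lambda^*)\|\le3M\|x-\tilde x\|+\sqrt{M\Delta}$. Hence

$$\|u-u^*\|_H^2=O(\kappa+\chi^2)\,\big(\|u-\tilde u\|_H^2+\Delta\big).$$

So $O(\kappa+N^4)$ iterations per digit suffice on a ring.

### D. The default parameters

Two separate steps in the analysis of [1] fail.

The first is the identity $\|A\|_H=\|A\|$ for induced matrix norms. It is false for $H=\operatorname{diag}(1,4)$ and the matrix that swaps two coordinates. This matters when agents have different steps, as a small example shows.

Take two agents with $f_1(x)=x^2/2$, $f_2(x)=10x^2$ and $x^0=(1,-1)$. Use all defaults of [1]: edge weight $0.3$, $r_i^0=1$ and $\lambda^0=0$. The first rejection sets $r_i=\mu_i/h$, after which Lemma 5.1 applies with

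$$\nu=0.81\cdot0.09\cdot21\cdot\frac{21}{20}>1.6.$$

The initial state has a component in this mode that is a nonzero multiple of $(1,0)$, which is not an eigenvector of (5.1). It therefore excites the eigenvalue below $-1$, and the iterates diverge geometrically.

The second is the chaining of inequalities measured in different norms. Along the cycle of Theorem 5.2 with default parameters, all agents share $r$ and $s=0.81r$. Since $\omega^2\le0.6$,

$$\begin{aligned}
\frac{\|g(x)-g(\tilde x)-C(\lambda-\lambda^+)\|^2}{r}
&\le\frac{2.5\|g(x)-g(\tilde x)\|^2+\frac53\omega^2\|\lambda-\lambda^+\|^2}{r}\\
&\le0.81\Big(r\|x-\tilde x\|^2+\frac{\|\lambda-\lambda^+\|^2}s\Big).
\end{aligned}$$

This is exactly the global acceptance criterion of [1]. It holds at every iteration of a periodic run, so correcting the norm identity alone cannot restore convergence.

## VI. Conclusion

For smooth, strongly convex objectives on vertex-transitive networks, the critical condition number of PPCM is of order $1/\omega$. No fixed edge weights therefore work for all such problems. On long rings, the best weights give a worst-case iteration count that is cubic in $\kappa$, and the best constant dual step gives a quadratic one. A slowly vanishing dual factor restores convergence without tuning.

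We have not computed the constants $\Gamma_*$ and $N_0$, and we do not claim that the periodic orbit is attracting. The sharp threshold remains open for general networks, and for line searches that backtrack only by a fixed factor.
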